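\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[labelfont=bf]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\bfR}{\mathbf{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Sharp stability rates for tomographic images\\ in ramp-filtered sliced Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Shi, Singer and Verbeke introduced the ramp-filtered sliced $p$-Wasserstein distance for image alignment. They left open whether it grows at most linearly in the angle $\theta$ between two views of a volume. We show that for $p>1$ it does not. We work with densities supported strictly inside the unit ball and with filtered slices restricted to $[-1,1]$. For an open dense set of smooth volumes, the distance is comparable to $\theta^{1/p}$ for all pairs of views. The same holds for every band-limited filter, among volumes whose filtered slices change sign at least twice. For volumes in $H^s$ with $1/2\le s\le 3/2$, the sharp worst-case rate is $\theta^{(s-1/2)/p}$, so the bound $\theta^{1/p}$ previously stated for $H^1$ volumes fails. For Lipschitz images, computing the $p$-th power of the distance from $n$ equispaced projections has worst-case error of exact order $n^{-1/2}$.
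\end{abstract}

\section{Introduction}

In cryogenic electron microscopy (cryo-EM), tomographic images of a molecule are aligned and grouped by viewing direction. A distance used for this purpose should be small for nearby views. Transport metrics have this property: after in-plane alignment, the Wasserstein and sliced Wasserstein distances between two projections of a density on the unit ball are at most the angle $\theta$ between the views~\cite{rao,ssv}.

Shi, Singer and Verbeke~\cite{ssv} gave an $O(L^2\log L)$ algorithm for aligning $L\times L$ images in sliced Wasserstein distance. The most accurate variant in their experiments applies the ramp filter to each slice, and then transports the normalized positive and negative parts separately. For this variant they state the weaker bound $O(\theta^{1/p})$, for volumes in $H^1$. They suggest that the analysis may be conservative and that a linear rate might hold. The case $p=2$ matters most, since the fast algorithm requires it.

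In this work we determine the rate. The exponent $1/p$ is exact for a generic smooth volume, at every view and in every direction of tilt. For $H^1$ volumes the worst-case exponent is only $1/(2p)$. Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:this} explains the two mechanisms behind the lower bounds, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\subsection{Problem setup}
\label{sec:setup}

Fix $1\le p<\infty$ and $0<r<1$. An \emph{image} is a probability density on $\R^2$, and a \emph{volume} is a probability density on $\R^3$, in both cases supported in $\{|x|\le r\}$. We write $H^s$ and $C^s$ for the Sobolev and H\"older spaces, and use the convention $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

Let $e_\alpha=(\cos\alpha,\sin\alpha)$, regarded also as a horizontal vector in $\R^3$, and let $\mathbf e_3=(0,0,1)$. The projection $P_\alpha f(t)$ is the integral of $f$ over the line $x\cdot e_\alpha=t$. The \emph{filtered slices} of $f$ are
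\[
w_f(\alpha)=h*P_\alpha f .
\]
The filter $h$ is the ramp filter, $\hat h(\xi)=|\xi|$, unless stated otherwise. In Theorem~\ref{thm:generic} we also allow any \emph{band-limited} filter, meaning a real $h\ne0$ with $\hat h$ bounded and compactly supported.

As in~\cite[Appendix C]{ssv}, the parts $w_\pm=\max(\pm w,0)$ of a slice are normalized to probability densities $\bar w_\pm$ on the window $J=[-1,1]$. The ramp-filtered sliced Wasserstein distance $d_p=d_{RFSW_p}$ is given by
\begin{equation}
\label{eq:def}
d_p^p(f,g)=\frac1{2\pi}\int_0^{2\pi}\Delta\big(w_f(\alpha),w_g(\alpha)\big)\,d\alpha,
\qquad
\Delta(w,w')=W_p^p(\bar w_+,\bar w'_+)+W_p^p(\bar w_-,\bar w'_-),
\end{equation}
where $W_p$ is the Wasserstein distance on the line. Some window is necessary; see the remark in Appendix~\ref{app:prelim}.

For a volume $Z$ and $U\in\SO$, the image $I_U(x_1,x_2)=\int Z(Ux)\,dx_3$ has viewing direction $U\mathbf e_3$. Let $\bfR_\beta$ denote in-plane rotation by $\beta$. Our main object is the aligned distance between two views $a,b\in\Sph$:
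\begin{equation}
\label{eq:D}
D_Z(a,b)=\min_\beta d_p(I_U,\bfR_\beta I_V),\qquad U\mathbf e_3=a,\quad V\mathbf e_3=b.
\end{equation}
Equivalently, it is the minimum of $d_p(I_U,I_V)$ over all such $U,V$. We write $\theta=\angle(a,b)$, and $\delta(U,V)$ for the rotation angle of $U^{-1}V$. The minimum of $\delta(U,V)$ over the same pairs equals $\theta$.

\subsection{Related works}
\label{sec:related}

Rao, Moscovich and Singer~\cite{rao} proved the linear bound in $\theta$ for the Wasserstein distance, and~\cite[Theorem 3.1]{ssv} improves the constant for the sliced distance. (Numbering follows the revised version of~\cite{ssv}, which has Appendices A--D.) Leeb obtained upper bounds between tomographic projections for sliced Cram\'er metrics and scale-space metrics~\cite{leeb1,leeb2}. Mickelin, Shi, Singer and Verbeke~\cite{mickelin} recently extended the algorithm and the filter to volumes; their two stability theorems concern the unfiltered distance. To our knowledge, the only earlier viewing-angle estimate for~\eqref{eq:def} is~\cite[Theorem C.2]{ssv}, and no lower bound was known.

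Separate transport of positive and negative parts also underlies the signed cumulative distribution transform and its Radon version~\cite{aldroubi,gong}. The effect of normalization on Wasserstein misfits has been studied in seismic imaging~\cite{engquist}. For positive densities, Antil, Khatri and Saxena~\cite{antil} show that perturbations of the quantile function are amplified where the density is low. It is known that a perturbation of size $\varepsilon$ can move a measure with disconnected support by $\varepsilon^{1/p}$ in $W_p$; see Wolansky~\cite{wolansky}. That fact is our starting point. What has to be shown here is that a change of view produces such a perturbation, and that no in-plane rotation removes it.

We also use several classical tools. These are dimension counting in the style of embedding theorems~\cite{syc}, the Abel and Marchaud formulas~\cite{samko}, and functions whose projections vanish in finitely many directions, known as ghosts~\cite{natterer}.

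\section{This work}
\label{sec:this}

A filtered slice consists of lobes of alternating sign, so two lobes of the same sign are separated by a gap. If a tilt changes their relative masses by $\varepsilon$, then mass $\varepsilon$ must cross the gap, and $W_p^p$ is at least of order $\varepsilon$. We show that for a generic smooth volume, every infinitesimal rotation of every view changes some relative mass to first order.

For rough volumes a second mechanism appears. An oscillation of frequency $\lambda$ and amplitude $\lambda^{-s}$ in an image can have amplitude $\lambda^{1/2-s}$ in all of its filtered slices. If the slices would otherwise vanish there, the oscillation creates positive mass of that order. A tilt by $\theta\approx1/\lambda$ blurs the oscillation and cancels a fixed fraction of this mass. The obstacle is that the ramp filter is nonlocal, while the image must be nonnegative and compactly supported. We overcome it by prescribing the positive part of the filtered slice of a radial image exactly (Lemma~\ref{lem:realize}).

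\subsection{Contributions}
\begin{itemize}
\item We answer the question of~\cite{ssv} negatively for all $p>1$, with a two-sided bound for generic smooth volumes. The bound persists for band-limited filters when all slices change sign at least twice.
\item We find the sharp worst-case exponent on $H^s$ and $C^s$ for $1/2\le s\le3/2$. This gives a counterexample to~\cite[Theorem C.2]{ssv}, together with two valid versions of that theorem: one for $H^{3/2}$, and one for $H^1$ on average over the views.
\item We show that the worst-case angular discretization error of $d_p^p$ for Lipschitz images has order $n^{-1/2}$, rather than the order $n^{-1}$ asserted in~\cite{ssv}.
\end{itemize}

\section{Theory on the limits of ramp-filtered stability}
\label{sec:theory}

We begin with smooth volumes. Let $\V$ be the set of volumes in $C^\infty(\R^3)$ that are positive on the open ball $B_r$, with the $C^\infty$ topology. Every smooth volume is a limit of elements of $\V$. Let $\V_h\subset\V$ be the open subset on which every filtered slice of every view changes sign at least twice in $(-1,1)$.

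For the ramp filter, $\V_h=\V$ by Lemma~\ref{lem:basic}(a). For the ramp filter with a frequency cutoff, any given $Z\in\V$ lies in $\V_h$ once the cutoff is high enough, because its filtered slices converge uniformly.

\begin{theorem}[Exact rate for generic smooth volumes]
\label{thm:generic}
Let $h$ be the ramp filter or a band-limited filter. For every $Z$ in an open dense subset of $\V_h$, there are constants $c,C>0$, depending on $Z$, $h$ and $p$, such that
\begin{equation}
\label{eq:snow}
c\,\delta(U,V)^{1/p}\le d_p(I_U,I_V)\le C\,\delta(U,V)^{1/p}\qquad\text{for all }U,V\in\SO.
\end{equation}
Consequently $c\,\theta^{1/p}\le D_Z(a,b)\le C\,\theta^{1/p}$ for all $a,b\in\Sph$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:generic}. For these volumes, the sphere of views with the metric $D_Z$ has Hausdorff dimension $2p$. In particular, when $p=2$, covering all views by classes of radius $\varepsilon$ takes on the order of $\varepsilon^{-4}$ classes. For the unfiltered distance, $O(\varepsilon^{-2})$ classes suffice.

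\subsubsection*{Volumes of finite smoothness}

\begin{theorem}[Sharp dependence on smoothness]
\label{thm:rough}
Let $h$ be the ramp filter and $1/2\le s\le 3/2$. There are constants $c,C,K>0$, depending only on $p,r,s$, with the following properties.
\begin{enumerate}
\item[(i)] Every volume $Z\in H^s$ satisfies $D_Z^p(a,b)\le C\|Z\|_{H^s}\,\theta^{s-1/2}$ for all $a,b\in\Sph$.
\item[(ii)] For each $0<\theta\le1/64$ there is a volume with $\|Z\|_{H^s}+\|Z\|_{C^s}\le K$ such that
\[
D_Z^p(\mathbf e_3,b)\ge c\,\theta^{s-1/2}\qquad\text{whenever }\angle(\mathbf e_3,b)=\theta .
\]
\item[(iii)] There is a single volume $Z\in H^s\cap C^s$ such that
\[
D_Z^p(\mathbf e_3,b)\ge \frac{c\,\theta^{s-1/2}}{\log^4(1/\theta)}\qquad\text{whenever }0<\theta=\angle(\mathbf e_3,b)\le 1/64 .
\]
\end{enumerate}
The lower bounds already hold for the positive-part term of~\eqref{eq:def}, which does not depend on the window.
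\end{theorem}

\paragraph{Remark.} Theorem C.2 of~\cite{ssv} states that $D_Z^p\le C\|\nabla Z\|_{L^2}\,\mathcal M\,\theta$, where $\mathcal M$ is an average of reciprocal masses of the signed parts. In our setting $\mathcal M$ is bounded, by Lemma~\ref{lem:basic}(a). Part (iii) with $s=1$ is therefore a continuously differentiable counterexample, for every $p\ge1$. The gap is in Step~1 of the proof in~\cite{ssv}, which subtracts integrals of $\nabla Z$ over two different planes as if the planes were the same. The results of~\cite{ssv} on the unfiltered distance do not use this step.

\medskip
By part (i), the rate stated in~\cite{ssv} holds with half a derivative more. It also holds in $H^1$ for a random view.

\begin{proposition}[Average over views]
\label{prop:avg}
Let $h$ be the ramp filter and let $Z\in H^1$ be a volume. If $(a,b)$ is uniformly distributed among pairs at angle $\theta$, then $\mathbb E\,D_Z^p(a,b)\le C\|Z\|_{H^1}\theta$, where $C$ depends only on $p,r$.
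\end{proposition}

\noindent Theorem~\ref{thm:rough} and Proposition~\ref{prop:avg} are proved in Appendix~\ref{app:rough}.

\subsubsection*{Finitely many projection angles}

The algorithm of~\cite{ssv} replaces the integral in~\eqref{eq:def} by an average over the angles $\alpha_k=2\pi k/n$. Denote this average by $d_{p,n}^p(f,g)$. The remark closing Appendix~A of~\cite{ssv} asserts that the resulting error is $O(1/n)$ for Lipschitz images, as it is without the filter. Half a derivative is lost here as well.

\begin{theorem}[Sharp angular discretization error]
\label{thm:angles}
Let $h$ be the ramp filter. There are constants $c,C,K,n_0>0$, depending only on $p,r$, with the following properties.
\begin{enumerate}
\item[(i)] All images $f,g\in H^1$ satisfy $|d_p^p(f,g)-d_{p,n}^p(f,g)|\le C(\|f\|_{H^1}+\|g\|_{H^1})\,n^{-1/2}$.
\item[(ii)] For each $n\ge n_0$ there are $K$-Lipschitz images $f,g$ with $P_{\alpha_k}f=P_{\alpha_k}g$ for all $k$ and
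\[
\min_\beta d_p^p(f,\bfR_\beta g)\ge c\,n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:angles}. A method that sees only these $n$ projections cannot distinguish the pair $(f,g)$ from $(f,f)$, so no such method has a better worst-case rate. Table~\ref{tab:rates} collects the results.

\begin{table}[h]
\centering
\small
\caption{Rates for the ramp-filtered distance. The last three rows are worst-case rates over a sufficiently large ball of the indicated class.}
\label{tab:rates}
\begin{tabular}{llccl}
\hline
\textbf{Quantity} & \textbf{Class} & \textbf{Stated in~\cite{ssv}} & \textbf{Exact order} & \textbf{Reference}\\
\hline
$D_Z$ & generic $C^\infty$ volume & $O(\theta^{1/p})$, linear rate open & $\theta^{1/p}$ & Theorem~\ref{thm:generic}\\
$D_Z$ & $H^{3/2}$ volumes & $O(\theta^{1/p})$ & $\theta^{1/p}$ & Theorem~\ref{thm:rough}\\
$D_Z$ & $H^1$ or $C^1$ volumes & $O(\theta^{1/p})$ & $\theta^{1/(2p)}$ & Theorem~\ref{thm:rough}\\
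$|d_2^2-d_{2,n}^2|$ & Lipschitz images & $O(n^{-1})$ & $n^{-1/2}$ & Theorem~\ref{thm:angles}\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

For $p>1$, neither smoothness of the volume nor a high frequency cutoff in the filter restores linear stability. The loss comes from transporting mass between separated lobes. The same effect sharpens in-plane alignment. For the volumes of Theorem~\ref{thm:generic}, the objective $d_2^2(I_U,\bfR_\beta I_U)$ is comparable to $|\beta|$ near its minimum, whereas the unfiltered objective is at most $\beta^2$. This gives a precise form to the observation in~\cite{ssv} that the filter increases sensitivity to small in-plane rotations.

Our results have some limitations. Genericity cannot be dropped from Theorem~\ref{thm:generic}, since a radial volume has $D_Z\equiv0$. The constant $c$ in that theorem is not explicit, so we do not say at which angles the effect becomes visible for a particular molecule. We treat noiseless images and continuous slices, and we do not claim that the logarithm in Theorem~\ref{thm:rough}(iii) is optimal. It would be interesting to find a fast transport distance that keeps the sharp in-plane minimum and is linearly stable under tilts.

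\appendix

\section{Preliminaries and notation}
\label{app:prelim}

The letters $c,C$ denote positive constants that may change from line to line. Let $\Rad Z(v,t)$ be the integral of $Z$ over the plane $x\cdot v=t$, and set
\begin{equation}
\label{eq:wZ}
w_Z(v,t)=\big(h*\Rad Z(v,\cdot)\big)(t)=\frac1{2\pi}\int\hat h(\xi)\hat Z(\xi v)e^{i\xi t}\,d\xi .
\end{equation}
The filtered slice of $I_U$ at angle $\alpha$ is then $w_Z(Ue_\alpha)$. For the ramp filter and a function $f$ on $\R^2$, the Fourier slice theorem and Plancherel's identity give
\begin{equation}
\label{eq:planch}
\int_0^{2\pi}\|w_f(\alpha)\|_{L^2(\R)}^2\,d\alpha=\frac1\pi\int_{\R^2}|\eta|\,|\hat f(\eta)|^2d\eta\le C\|f\|_{H^{1/2}}^2 .
\end{equation}
For $f\in C_c^\infty(\R^2)$ we also have the filtered backprojection formula~\cite{natterer}:
\begin{equation}
\label{eq:fbp}
f(x)=\frac1{4\pi}\int_0^{2\pi}w_f(\alpha)(x\cdot e_\alpha)\,d\alpha .
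\end{equation}

\begin{lemma}[One-dimensional estimates]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $h$ be the ramp filter and $w=h*\mu$, where $\mu\in H^1(\R)$ is a probability density supported in $[-r,r]$. Then $w<0$ outside $[-r,r]$, and $\|w_\pm\|_{L^1(J)}\ge(1-r)/(2\pi)$.
\item[(b)] If both parts of each of $w,w',w''$ have mass at least $m_0$ on $J$, then
\[
|\Delta(w,w'')-\Delta(w',w'')|\le p\,2^{p+1}m_0^{-1}\|w-w'\|_{L^1(J)} .
\]
\item[(c)] If two closed sets $A,B\subset\R$ are at distance at least $\ell$, then $W_p^p(\mu,\nu)\ge\ell^p(\mu(A)+\nu(B)-1)$ for all probability measures $\mu,\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Away from the origin the ramp kernel equals $-1/(\pi t^2)$. Hence
\begin{equation}
\label{eq:tail}
w(t)=-\frac1\pi\int\frac{\mu(y)}{(t-y)^2}\,dy\qquad(|t|>r),
\end{equation}
which is at most $-1/(4\pi)$ for $r<|t|\le1$. This gives the bound for $w_-$. The bound for $w_+$ follows because $\int_\R w=0$ and $w_+$ is supported in $[-r,r]$.

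(b) This is a variant of Step~2 in the proof of~\cite[Theorem C.2]{ssv}. For densities on $J$, the quantile formula gives
\[
|W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le p2^{p-1}W_1(\mu,\mu')\le p2^{p-1}\|\mu-\mu'\|_{L^1}.
\]
Apply this to both signs, using $\|\bar w_\pm-\bar w'_\pm\|_{L^1}\le2m_0^{-1}\|w-w'\|_{L^1(J)}$.

(c) Every coupling gives $A\times B$ mass at least $\mu(A)+\nu(B)-1$.
\end{proof}

\paragraph{Remark (the window).} By~\eqref{eq:tail}, $w_-(t)\sim1/(\pi t^2)$ at infinity. If $w_-$ were normalized on all of $\R$, by its total mass $m$, its quantile function would be asymptotic to $-1/(\pi mz)$ as $z\to0$. Two slices with different values of $m$ would then be at infinite distance for every $p\ge1$.

\section{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}

By~\eqref{eq:wZ}, $w_Z$ is smooth in $(v,t)$, and its derivatives depend continuously on $Z\in\V$. By compactness of $\Sph$, the masses of both parts on $J$ are bounded below, locally uniformly in $Z\in\V_h$. Lemma~\ref{lem:basic}(b) therefore gives the upper bound in~\eqref{eq:snow}, and shows that $d_p(I_U,I_V)$ is continuous in $(Z,U,V)$. It remains to prove the lower bound.

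\subsection{The relative mass of a lobe}

Call $v\in\Sph$ \emph{regular} for $Z\in\V_h$ if $w=w_Z(v)$ has only simple zeros in $J$ and $w(\pm1)\neq0$. This is an open condition on $(Z,v)$. A regular slice has finitely many zeros $t_1<t_2<\cdots$ in $J$, and at least two. Let $\varsigma$ be the sign of $w(-1)$, and set
\[
M_Z(v)=\frac{\int_{-1}^{t_1}|w|}{\int_J(\varsigma w)_+}\in(0,1).
\]
By the implicit function theorem, $M$ is smooth in $v$ and along finite-dimensional perturbations of $Z$, with derivatives continuous in $Z$. Since $w$ vanishes at the moving endpoints, for $\tau\perp v$ we have
\begin{equation}
\label{eq:dM}
\nabla M_Z(v)\cdot\tau=\int q(t)\,\tau\cdot\nabla_v w_Z(v,t)\,dt,
\qquad
q=\varsigma\,\frac{\mathbf 1_{(-1,t_1)}-M_Z(v)\mathbf 1_{J\cap\{\varsigma w>0\}}}{\int_J(\varsigma w)_+}.
\end{equation}
Here $q$ is a nonzero step function that depends only on the slice $w_Z(v)$.

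Suppose $v_0$ is regular for $Z_0$. For $(Z,v)$ near $(Z_0,v_0)$, the part of sign $\varsigma$ vanishes on the middle half of the original interval $(t_1,t_2)$, and its normalized mass to the left is $M_Z(v)$. Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\label{eq:gap}
\Delta\big(w_Z(v),w_Z(v')\big)\ge c\,|M_Z(v)-M_Z(v')|
\qquad\text{for $Z$ near $Z_0$ and $v,v'$ near $v_0$.}
\end{equation}

\subsection{Perturbations of the volume}

Let $\Y$ be the space of functions in $C_c^\infty(B_r)$ with integral zero. If $Z\in\V_h$ and $Y\in\Y$, then $Z+yY\in\V_h$ for small $y$. The space $\V_h$ is a $G_\delta$ subset of a separable Fr\'echet space. It is therefore a second countable Baire space.

\begin{lemma}[Nondegeneracy of the filter]
\label{lem:filter}
\leavevmode
\begin{enumerate}
\item[(a)] For every nonzero distribution $\nu$ on $\R$ with finite support, there is $\psi\in C_c^\infty(-r,r)$ with $\langle\nu,h*\psi\rangle\ne0$.
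\item[(b)] If $Z\in\V_h$ and $d_p(I_U,I_V)=0$, then $I_U=I_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $h(-\cdot)*\nu$ vanishes on $(-r,r)$. For the ramp filter, off the support of $\nu$ this is the rational function $y\mapsto-\pi^{-1}\langle\nu,(\cdot-y)^{-2}\rangle$. It has a pole, so it has only finitely many zeros, a contradiction. For a band-limited filter, $h(-\cdot)*\nu$ is entire and so vanishes identically. Then the entire function $\hat\nu$ vanishes on a set of positive measure in $\R$, which forces $\nu=0$.

(b) Fix $\alpha$ and let $\mu,\mu'$ be the two unfiltered projections. The negative parts of $h*\mu$ and $h*\mu'$ are proportional on $J$. So for some $\gamma>0$, the function $h*(\mu-\gamma\mu')$ vanishes wherever $h*\mu<0$ in $J$. For a band-limited filter, the argument in (a) gives $\mu=\gamma\mu'$. For the ramp filter, the function vanishes on $(r,1)$, and hence on $(r,\infty)$ by analyticity of~\eqref{eq:tail}. Expanding at infinity shows that all moments of $\mu-\gamma\mu'$ vanish, so again $\mu=\gamma\mu'$. Comparing masses gives $\gamma=1$. Thus all projections of the two images agree, and so do the images.
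\end{proof}

We next perturb one slice at a time. Let $v_1,\dots,v_N\in\Sph$, with $N\ge2$, be pairwise nonparallel. Fix an index $i$ and $\psi\in C_c^\infty(-r,r)$. Multiplying $\psi(x\cdot v_i)$ by a narrow bump in the transverse variables gives $\varphi\in C_c^\infty(B_r)$ with $\Rad\varphi(v_i,\cdot)=\psi$. For $j\ne i$ choose $n_j\perp v_j$ with $n_j\cdot v_i=1$, and put
\begin{equation}
\label{eq:Y}
Y_{i,\psi}=\prod_{j\ne i}(n_j\cdot\nabla)^2\varphi\in\Y,
\qquad\text{so that}\qquad
w_{Y_{i,\psi}}(v)=\prod_{j\ne i}(n_j\cdot v)^2\;\partial_t^{2N-2}w_\varphi(v).
\end{equation}
This slice equals $(h*\psi)^{(2N-2)}$ at $v=v_i$. At every other $v_j$ it vanishes together with its gradient in $v$.

\begin{lemma}[Dimension count]
\label{lem:count}
Let $X$ be a $k$-dimensional manifold and $E\subset\V_h\times X$. Suppose that for each point of $E$ there are a map $\Gamma$ from a neighborhood of that point to $\R^{k+1}$, and functions $Y_0,\dots,Y_k\in\Y$, such that:
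\begin{itemize}
\item $\Gamma$ vanishes on $E$;
\item $\Gamma(Z+\sum_iy_iY_i,x)$ and its first derivatives in $(y,x)$ are continuous in $(Z,y,x)$;
\item the derivative in $y$ is invertible at the given point.
\end{itemize}
Then the projection of $E$ to $\V_h$ is meagre.
\end{lemma}

\begin{proof}
Shrink the neighborhood so that the derivative in $y$ is invertible throughout. Inside it choose a neighborhood $\mathcal U\times X_0$ with $\mathcal U$ open and $X_0$ compact. The set $\mathcal B$ of those $Z\in\mathcal U$ for which $\Gamma(Z,\cdot)$ has a zero in $X_0$ is closed in $\mathcal U$. Fix $Z\in\mathcal U$. The solutions of $\Gamma(Z+\sum y_iY_i,x)=0$ with $y$ small and $x\in X_0$ lie in a $C^1$ manifold of dimension $k$. Its projection to $y\in\R^{k+1}$ has measure zero, so $Z$ is not an interior point of $\mathcal B$. Hence $\mathcal B$ is nowhere dense. Countably many of these neighborhoods cover $E$.
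\end{proof}

\begin{proposition}[Generic properties]
\label{prop:generic}
All $Z\in\V_h$ outside a meagre set satisfy the following.
\begin{enumerate}
\item[(G1)] Every great circle contains a regular direction.
\item[(G2)] For every $U\in\SO$ and $\omega\in\Sph$, some $v=Ue_\alpha$ is regular and has $\nabla M_Z(v)\cdot(\omega\times v)\ne0$.
\item[(G3)] The map $U\mapsto I_U$ is injective.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(G1).} If (G1) fails, there is a $U$ for which none of $v_i=Ue_{i\pi/4}$, $1\le i\le 4$, is regular. For each $i$ we then have $w_Z(v_i,1)=0$, or $w_Z(v_i,-1)=0$, or
\[
w_Z(v_i,t_i)=\partial_tw_Z(v_i,t_i)=0\quad\text{for some }t_i\in\R .
\]
Fix one of these finitely many patterns, in which the last alternative occurs $m$ times. It imposes $4+m$ equations on the manifold $\SO\times\R^m$ of dimension $3+m$. The equations are linear in $Z$, and they are linearly independent on $\Y$. Indeed, take a nontrivial combination and an index $i$ that it involves. By~\eqref{eq:Y}, its value on $Y_{i,\psi}$ is $\langle\nu,h*\psi\rangle$, where $\nu\neq0$ is supported at one point. This is nonzero for some $\psi$ by Lemma~\ref{lem:filter}(a). So Lemma~\ref{lem:count} applies.

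\emph{(G2).} Let $X=\SO\times\Sph$, of dimension $5$. Let $E$ be the set of $(Z,U,\omega)$ for which the circle $\{Ue_\alpha\}$ contains a regular direction but the conclusion of (G2) fails. Fix $(Z_0,U_0,\omega_0)\in E$. An arc of its circle is regular, so we can choose six regular directions $v_i=U_0e_{\alpha_i}$ that are pairwise nonparallel and have $\tau_i=\omega_0\times v_i\ne0$. The six functions
\[
\Gamma_i(Z,U,\omega)=\nabla M_Z(Ue_{\alpha_i})\cdot(\omega\times Ue_{\alpha_i})
\]
are defined near this point and vanish on $E$.

Perturb $Z_0$ in the direction $(\tau_i\cdot\nabla)Y_{i,\psi}\in\Y$, whose slices are $(\tau_i\cdot v)\,\partial_tw_{Y_{i,\psi}}(v)$. These vanish at all six directions, so the step functions $q_1,\dots,q_6$ in~\eqref{eq:dM} do not change. By~\eqref{eq:dM} and~\eqref{eq:Y}, $\Gamma_j$ does not change for $j\ne i$, while $\Gamma_i$ changes at the rate
\[
|\tau_i|^2\int q_i\,(h*\psi)^{(11)}=-|\tau_i|^2\big\langle q_i^{(11)},h*\psi\big\rangle .
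\]
The distribution $q_i^{(11)}$ is nonzero and has finite support, so this rate is nonzero for a suitable $\psi$. We obtain an invertible diagonal matrix of derivatives, and Lemma~\ref{lem:count} applies. Every $Z$ that satisfies (G1) but not (G2) lies in the projection of $E$.

\emph{(G3).} Let $X=\{(U,V):U\ne V\}$, of dimension $6$, and let $E$ be the set where $I_U=I_V$. Two distinct rotations $U_0,V_0$ agree on only one line. Choose horizontal vectors $\xi_1,\dots,\xi_7$ off this line, with distinct lengths, and put
\[
\Gamma_i(Z,U,V)=\int Z(x)\big(e^{x\cdot U\xi_i}-e^{x\cdot V\xi_i}\big)\,dx .
\]
These are values of the Laplace transform of $I_U-I_V$, so they vanish on $E$. The fifteen vectors $0,U_0\xi_i,V_0\xi_i$ are distinct, so their exponentials are linearly independent on $B_r$. Hence the seven functionals $\Gamma_i(\cdot,U_0,V_0)$ are independent on $\Y$, and Lemma~\ref{lem:count} applies once more.
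\end{proof}

\subsection{The lower bound}

The volumes satisfying (G2) and (G3) are dense in $\V_h$. Let $Z$ be one of them. We show that the lower bound in~\eqref{eq:snow} holds on a neighborhood of $Z$, which proves the theorem.

If it does not, there are $Z_k\to Z$ and $U_k\ne V_k$ such that the projections of $Z_k$ satisfy
\begin{equation}
\label{eq:contra}
d_p^p(I_{U_k},I_{V_k})=o(\delta_k),\qquad\delta_k=\delta(U_k,V_k).
\end{equation}
Pass to a subsequence with $U_k\to U$ and $V_k\to V$. By continuity, the projections of $Z$ satisfy $d_p(I_U,I_V)=0$. Lemma~\ref{lem:filter}(b) and (G3) give $U=V$, so $\delta_k\to0$. Let $\omega_k\in\Sph$ be the oriented axis of $V_kU_k^{-1}$. We may assume that $\omega_k\to\omega$.

Choose $v_0=Ue_{\alpha_0}$ as in (G2). For large $k$ and all $v$ in a fixed neighborhood of $v_0$, we have $|\nabla M_{Z_k}(v)\cdot(\omega_k\times v)|\ge c$. Apply the mean value theorem along the rotation about $\omega_k$ that takes $U_ke_\alpha$ to $V_ke_\alpha$. This gives
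\[
|M_{Z_k}(V_ke_\alpha)-M_{Z_k}(U_ke_\alpha)|\ge c\,\delta_k
\]
for all $\alpha$ in a fixed interval around $\alpha_0$. Integrating~\eqref{eq:gap} over this interval contradicts~\eqref{eq:contra}. \qed

\section{Proof of Theorem~\ref{thm:rough} and Proposition~\ref{prop:avg}}
\label{app:rough}

From now on $h$ is the ramp filter.

\subsection{Upper bounds}

\paragraph{Proof of Theorem~\ref{thm:rough}(i).}
Choose $U,V$ in~\eqref{eq:D} with $\delta(U,V)=\theta$, and put $Y=Z\circ U-Z\circ V$. The Fourier transform of $I_U-I_V$ is $\hat Y(\eta,0)$. Since $Y$ is supported in $|x_3|\le1$, the Cauchy--Schwarz inequality in $x_3$ gives $|\hat Y(\eta,0)|^2\le\pi^{-1}\int|\hat Y(\eta,\eta_3)|^2d\eta_3$. Together with Lemma~\ref{lem:basic}(a,b) and~\eqref{eq:planch}, this yields
\[
D_Z^p(a,b)\le C\|I_U-I_V\|_{H^{1/2}(\R^2)}\le C\|Z\circ U-Z\circ V\|_{H^{1/2}(\R^3)} .
\]
Fix $\varphi\in C_c^\infty(\R^3)$ equal to $1$ on the unit ball, and consider the operator $Z\mapsto(\varphi Z)\circ U-(\varphi Z)\circ V$. Its norm from $H^{1/2}$ to $H^{1/2}$ is at most $C$. It is also an integral, over an interval of length $\theta$, of rotated copies of $(\omega\times x)\cdot\nabla(\varphi Z)$, where $\omega$ is the axis of $VU^{-1}$. So its norm from $H^{3/2}$ to $H^{1/2}$ is at most $C\theta$. By interpolation, its norm from $H^s$ to $H^{1/2}$ is at most $C\theta^{s-1/2}$. \qed

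\paragraph{Proof of Proposition~\ref{prop:avg}.}
Let $U$ be Haar distributed, let $Q_\gamma$ be the rotation by $\gamma$ about the first axis, and put $V=UQ_\theta$. For fixed $\alpha$ and $\gamma$, the vector $v_\gamma=UQ_\gamma e_\alpha$ is uniform on $\Sph$. Moreover $|\partial_\gamma\hat Z(\xi v_\gamma)|\le|\xi|\,|\nabla\hat Z(\xi v_\gamma)|$. By Plancherel's identity and the Cauchy--Schwarz inequality in $\gamma$,
\[
\mathbb E\|w_Z(v_\theta)-w_Z(v_0)\|_{L^2}^2\le C\theta^2\int_{\Sph}\!\int_\R\xi^4|\nabla\hat Z(\xi v)|^2\,d\xi\,dv
\le C\theta^2\int_{\R^3}|\eta|^2|\nabla\hat Z(\eta)|^2d\eta .
\]
The last integral is at most $C\|xZ\|_{H^1}^2\le C\|Z\|_{H^1}^2$. Now apply Lemma~\ref{lem:basic}(a,b) and average over $\alpha$. \qed

\subsection{Radial images with a prescribed positive part}

For the constructions we dilate space by the factor $6/r$, so that supports may have radius $6$. This changes distances and norms only by constant factors. We also omit the normalization to unit mass. It does not affect $\bar w_\pm$, and all masses below lie between two positive constants.

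Let $\kappa(u)=\pi^{-1}u^{-1/2}\mathbf 1_{u>0}$. Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,16]$ and $0$ on $[25,\infty)$.

\begin{lemma}[Realization]
\label{lem:realize}
Let $G\in C_c^\infty(1,10)$, and suppose that $F=G*\kappa$ is nonnegative on $[0,25]$. Then $f(x)=(\zeta F)(|x|^2)$ is smooth, nonnegative and supported in $|x|\le5$. Its filtered slice $w$, which is the same at every angle, satisfies
\[
w(t)=2|t|\,G(t^2)\quad\text{for }|t|\le4,\qquad w(t)\le0\quad\text{for }|t|\ge4 .
\]
\end{lemma}

\begin{proof}
The slice is even. Write $w(t)=2|t|\,\widetilde G(t^2)$, with $\widetilde G=0$ on the negative axis. At radius $\rho$, formula~\eqref{eq:fbp} reads
\[
(\zeta F)(\rho^2)=\frac1\pi\int_0^\rho\frac{w(t)\,dt}{\sqrt{\rho^2-t^2}}=(\widetilde G*\kappa)(\rho^2).
\]
Since $\kappa*\kappa=\pi^{-1}\mathbf 1_{u>0}$, convolution with $\kappa$ is inverted by $\mathcal DH=\pi(\kappa*H)'$. For smooth $H$ vanishing on the negative axis, integration by parts gives Marchaud's formula:
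\[
\mathcal DH(u)=\frac12\int_{-\infty}^u\frac{H(u)-H(y)}{(u-y)^{3/2}}\,dy .
\]
As $\mathcal DF=G$ and $\mathcal D(\zeta F)=\widetilde G$, we obtain
\[
\widetilde G(u)=\zeta(u)G(u)+\frac12\int_{-\infty}^u\frac{(\zeta(u)-\zeta(y))\,F(y)}{(u-y)^{3/2}}\,dy .
\]
For $u\le16$ the integral vanishes and $\zeta(u)=1$. For $u\ge16$ the first term vanishes. The integrand is then nonpositive for $y\le25$ and zero for $y>25$.
\end{proof}

Fix a nonzero $G_0\ge0$ in $C_c^\infty(1,2)$, and let $F_0$ and $f_0$ be the corresponding functions. Then $F_0\ge0$ everywhere, and $F_0\ge c$ on $[9,25]$. The positive part of the filtered slice of $f_0$ is $\sigma_0(t)=2|t|G_0(t^2)$, supported in $|t|\le\sqrt2$. The slice vanishes for $\sqrt2\le|t|\le4$.

\subsection{Proof of the lower bounds (ii) and (iii)}

\paragraph{Step 1: oscillating blocks.}
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with integral zero. Let $\lambda=2^j$, and let $S_j\subset[9,10]$ be an interval of length $\ell_j\ge4/\lambda$. Call $[k/\lambda,(k+1)/\lambda]$, for $k\in\mathbb Z$, a \emph{cell} if it is contained in $S_j$. There are at least $\lambda\ell_j/2$ cells. Summing over them, put
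\[
G_j(u)=\lambda^{1/2-s}\sum_k\psi(\lambda u-k),\qquad
F_j(u)=(G_j*\kappa)(u)=\lambda^{-s}\sum_k(\psi*\kappa)(\lambda u-k).
\]
Because $\int\psi=0$, the function $\psi*\kappa$ and its derivatives are $O((1+|u|)^{-3/2})$. Hence
\begin{equation}
\label{eq:Fj}
F_j=0\text{ on }(-\infty,9],\qquad\|F_j^{(m)}\|_{\infty}\le C\lambda^{m-s}\quad(m=0,1,2).
\end{equation}
Write $f_j(x)=(\zeta F_j)(|x|^2)$ and $\sigma_j(t)=2|t|G_j(t^2)$.

\paragraph{Step 2: the volume.}
Fix a smooth even probability density $\chi$, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Take a family of blocks whose intervals $S_j$ have disjoint interiors. For a small constant $\varepsilon>0$, put
\[
f=f_0+\varepsilon\sum_j\ell_jf_j,\qquad Z(x)=f(x_1,x_2)\,\chi(x_3).
\]
By~\eqref{eq:Fj} and the interpolation inequalities between orders $0$ and $2$, the functions $f_j(x_1,x_2)\chi(x_3)$ are uniformly bounded in $H^s$ and in $C^s$. Since $\sum\ell_j\le1$, the series converges in both spaces and $\|Z\|_{H^s}+\|Z\|_{C^s}\le C$. The support of $Z$ lies in $|x|\le\sqrt{26}<6$.

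By~\eqref{eq:Fj} we can fix $\varepsilon$, independently of the family, so that $\varepsilon\sum\ell_j|F_j|\le F_0/2$ on $[0,25]$. Lemma~\ref{lem:realize} then applies to every partial sum, and~\eqref{eq:planch} lets us pass to the limit. Thus $Z\ge0$, and the filtered slice of $f$ is
\[
w=\sigma_0+\sigma-\nu,\qquad\sigma=\varepsilon\sum_j\ell_j\sigma_j .
\]
Here $|\sigma|\le C$, $\sigma$ is supported in $3\le|t|\le\sqrt{10}$, and $\nu\ge0$ is supported in $|t|\ge4$.

\paragraph{Step 3: a tilt blurs the slice.}
The view along $\mathbf e_3$ is the radial image $f$, so in-plane rotations have no effect in~\eqref{eq:D}. Therefore $D_Z^p(\mathbf e_3,b)$ is the average of $\Delta(w,w_Z(v))$ over unit vectors $v\perp b$. Write $v=(e\cos\phi,\sin\phi)$ with $e\in\mathbb S^1$, and let $\tau=|\tan\phi|$. In a suitable arclength parameter $\alpha$ on this circle, $\sin\phi=\sin\theta\sin\alpha$. On the two thirds of the circle where $|\sin\alpha|\ge1/2$, we have
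\begin{equation}
\label{eq:tau}
\theta/4\le\tau\le2\theta\le1/32 .
\end{equation}
Fix such a $v$, and let $\chi_\tau=\tau^{-1}\chi(\cdot/\tau)$. Since $x\cdot v=\cos\phi\,((x_1,x_2)\cdot e+x_3\tan\phi)$ and $Z$ is a product,
\[
w_Z(v,t)=(\cos\phi)^{-2}\,(w*\chi_\tau)(t/\cos\phi).
\]
The three terms of $w$ still have disjoint supports after blurring. Hence $(w*\chi_\tau)_+=\sigma_0*\chi_\tau+(\sigma*\chi_\tau)_+$. After the dilation by $\cos\phi$, the first term lies in $|t|\le2$ and the second in $|t|\ge5/2$. Put
\[
m_*=\int\sigma_0,\qquad m(0)=\int\sigma_+,\qquad m(\tau)=\int(\sigma*\chi_\tau)_+ ,
\]
so that $m(\tau)\le m(0)\le C$. Lemma~\ref{lem:basic}(c), applied to the positive parts, gives
\begin{equation}
\label{eq:loss}
\Delta(w,w_Z(v))\ge2^{-p}\Big(\frac{m(0)}{m_*+m(0)}-\frac{m(\tau)}{m_*+m(\tau)}\Big)\ge c\,\big(m(0)-m(\tau)\big).
\end{equation}

\paragraph{Step 4: the mass cancelled by the blur.}
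We use the identity $x-(x-y)_+=\min(x,y)$ and the disjointness of the blocks. For each $j$ in the family,
\[
m(0)-m(\tau)=\int\min(\sigma_+*\chi_\tau,\ \sigma_-*\chi_\tau)
\ge\varepsilon\ell_j\int\min\big((\sigma_j)_+*\chi_\tau,\ (\sigma_j)_-*\chi_\tau\big).
\]
Suppose that the family contains the index $j$ with $4\le2^j\theta<8$, and let $\lambda=2^j$. By~\eqref{eq:tau}, $1\le\lambda\tau\le16$. Under $t=\sqrt u$, each cell becomes an interval of length between $1/(7\lambda)$ and $1/(6\lambda)\le\tau/2$. On this interval, each of $(\sigma_j)_\pm$ has integral $\frac12\|\psi\|_{L^1}\lambda^{-1/2-s}$. At every point of the interval, both convolutions are therefore at least $c\,\tau^{-1}\lambda^{-1/2-s}\ge c\lambda^{1/2-s}$. These intervals have total length at least $\ell_j/14$. Inserting this in~\eqref{eq:loss} and averaging over $v$ gives
\[
D_Z^p(\mathbf e_3,b)\ge c\,\ell_j^2\,\lambda^{1/2-s}\ge c\,\ell_j^2\,\theta^{s-1/2}.
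\]

\paragraph{Step 5: choice of the blocks.}
If $\theta\le1/64$, the index in Step~4 satisfies $8\le j\le C\log(1/\theta)$. For (ii), use this one block, with $\ell_j=1$. For (iii), use all $j\ge8$, with $\ell_j=j^{-2}$. This is allowed because $\sum_{j\ge8}j^{-2}<1$ and $2^jj^{-2}\ge4$ for $j\ge8$. \qed

\section{Proof of Theorem~\ref{thm:angles}}
\label{app:angles}

\subsection{Upper bound}

The Fourier transform of $w_f(\alpha)$ is $B(\alpha,\xi)=|\xi|\hat f(\xi e_\alpha)$. Put $E(\alpha,\xi)=|\xi|^3(|\hat f|^2+|\nabla\hat f|^2)(\xi e_\alpha)$. Then
\[
|B|^2\le E/|\xi|,\qquad|\partial_\alpha B|^2\le|\xi|E,\qquad\iint E\,d\xi\,d\alpha\le C\|f\|_{H^1}^2,
\]
where the last bound uses the compact support of $f$. Let $A_k=[\alpha_k,\alpha_{k+1}]$. We claim that for every $\xi$,
\begin{equation}
\label{eq:cell}
\int_{A_k}|B(\alpha,\xi)-B(\alpha_k,\xi)|^2d\alpha\le\frac Cn\int_{A_k}E\,d\alpha .
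\end{equation}
For $|\xi|\le n$, this holds because the left side is at most $|A_k|^2\int_{A_k}|\partial_\alpha B|^2$. For $|\xi|>n$, it follows from $\int_{A_k}|B|^2\le n^{-1}\int_{A_k}E$ together with
\[
|B(\alpha_k,\xi)|^2\le2\int_{\alpha_k}^{\alpha_k+1/|\xi|}\big(|\xi||B|^2+|\xi|^{-1}|\partial_\alpha B|^2\big)d\alpha\le4\int_{A_k}E\,d\alpha .
\]
Sum~\eqref{eq:cell} over $k$ and integrate in $\xi$. Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\sum_k\int_{A_k}\|w_f(\alpha)-w_f(\alpha_k)\|_{L^1(J)}\,d\alpha\le C\|f\|_{H^1}n^{-1/2}.
\]
The same bound holds for $g$. Part (i) now follows from Lemma~\ref{lem:basic}(a,b), applied in each argument of $\Delta$.

\subsection{Lower bound}

We use the dilated coordinates and the radial image $f_0$ of Appendix~\ref{app:rough}.

\paragraph{Step 1: a ghost.}
Fix a nonzero real $A\in C_c^\infty(3,4)$. In polar coordinates $(\rho,\varphi)$, put
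\[
Y=n^{-1}A(\rho)\cos(n\rho)\sin(n\varphi),\qquad f=f_0,\qquad g=f_0+Y .
\]
The function $Y$ has integral zero, and its Lipschitz constant is bounded uniformly in $n$. Since $f_0\ge c$ on the support of $Y$, we have $g\ge0$ for large $n$. The reflection $\varphi\mapsto2\alpha_k-\varphi$ preserves each line $x\cdot e_{\alpha_k}=t$ and changes the sign of $Y$. Hence $P_{\alpha_k}Y=0$ for all $k$.

Let $T=\{5/2\le|t|\le4\}$. The slice $w_f$ vanishes on $T$, and its positive part lies in $|t|\le\sqrt2$. Also $\int(w_g(\alpha))_+\le C\|P_\alpha g\|_{H^1}\le C$. Since $f$ is radial, Lemma~\ref{lem:basic}(c) gives, for every $\beta$,
\begin{equation}
\label{eq:ghost}
d_p^p(f,\bfR_\beta g)\ge c\int_0^{2\pi}\!\!\int_T(w_Y)_+\,dt\,d\alpha=\frac c2\int_0^{2\pi}\!\!\int_T|w_Y|\,dt\,d\alpha .
\end{equation}
The equality holds because rotation by $\pi/n$ changes the sign of $Y$.

\paragraph{Step 2: the unfiltered projections of the ghost.}
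Parametrize a line by $x=te_\alpha+ye_{\alpha+\pi/2}$. Then $nP_\alpha Y(t)$ is a fixed linear combination of the integrals $\int A(\rho)e^{in\Phi}dy$, with $\Phi=\rho\pm\varphi$, and their conjugates. Differentiating in $y$,
\[
\Phi'=\frac1\rho\Big(y\pm\frac t\rho\Big),\qquad\Phi''=\frac t{\rho^3}\Big(t\mp\frac{2y}\rho\Big).
\]
If $|t|\le5/2$, then $|y|\ge3/2$ on the support of $A(\rho)$, so $|\Phi'|\ge1/8$ there. One integration by parts gives $|P_\alpha Y(t)|\le Cn^{-2}$.

If $t\in T$, then $|\Phi''|\ge c$ on the interval where $\rho\le4$. Van der Corput's lemma~\cite[Chapter VIII, \S1.2]{stein} states that on such an interval, $|\int \psi\, e^{in\Phi}|\le Cn^{-1/2}(\|\psi\|_\infty+\|\psi'\|_{L^1})$ for every smooth $\psi$. Hence $|P_\alpha Y(t)|\le Cn^{-3/2}$ on $T$. For $|t|>4$ the projection vanishes.

\paragraph{Step 3: duality.}
For large $n$ we have $\|Y\|_{L^2}^2\ge cn^{-2}$. By~\eqref{eq:planch},
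\[
\|w_Y\|_{L^2(d\alpha\,dt)}\le C\|Y\|_{L^2}^{1/2}\|Y\|_{H^1}^{1/2}\le Cn^{-1/2}.
\]
Pair the formula~\eqref{eq:fbp} for $Y$ with $Y$ itself, and use Step~2:
\[
cn^{-2}\le\|Y\|_{L^2}^2=\frac1{4\pi}\int_0^{2\pi}\!\!\int w_Y\,P_\alpha Y\,dt\,d\alpha
\le Cn^{-3/2}\int_0^{2\pi}\!\!\int_T|w_Y|\,dt\,d\alpha+Cn^{-5/2}.
\]
For large $n$, the last double integral is therefore at least $cn^{-1/2}$. With~\eqref{eq:ghost}, this proves part (ii). \qed

\begin{thebibliography}{99}

\bibitem{rao} R.~Rao, A.~Moscovich and A.~Singer. Wasserstein K-means for clustering tomographic projections. arXiv:2010.09989 (2020).

\bibitem{ssv} Y.~Shi, A.~Singer and E.~J.~Verbeke. Fast rigid alignment of heterogeneous images in sliced Wasserstein distance. arXiv:2503.13756 (2025), revised version.

\bibitem{leeb1} W.~Leeb. On sliced Cram\'er metrics. arXiv:2508.02678 (2025).

\bibitem{leeb2} W.~Leeb. On the stability of scale-space metrics. arXiv:2606.27605 (2026).

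\bibitem{mickelin} O.~Mickelin, Y.~Shi, A.~Singer and E.~J.~Verbeke. Fast rigid rotational alignment of voxelized 3-D density maps in sliced Wasserstein distance. arXiv:2610.39214 (2026).

\bibitem{aldroubi} A.~Aldroubi, R.~Diaz Martin, I.~Medri, G.~K.~Rohde and S.~Thareja. The signed cumulative distribution transform for 1-D signal analysis and classification. arXiv:2106.02146 (2021).

\bibitem{gong} L.~Gong, S.~Li, N.~S.~Pathan, M.~Shifat-E-Rabbi, G.~K.~Rohde, A.~H.~M.~Rubaiyat and S.~Thareja. The Radon signed cumulative distribution transform and its applications in classification of signed images. arXiv:2307.15339 (2023).

\bibitem{engquist} B.~Engquist and Y.~Yang. Seismic inversion and the data normalization for optimal transport. arXiv:1810.08686 (2018).

\bibitem{antil} H.~Antil, R.~Khatri and A.~Saxena. Additive noise, shift recovery, and signed signals in the cumulative distribution transform. arXiv:2606.11432 (2026).

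\bibitem{wolansky} G.~Wolansky. From optimal transportation to optimal teleportation. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{34}, 1669--1685 (2017).

\bibitem{syc} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.} \textbf{65}, 579--616 (1991).

\bibitem{samko} S.~G.~Samko, A.~A.~Kilbas and O.~I.~Marichev. \emph{Fractional Integrals and Derivatives: Theory and Applications} (Gordon and Breach, 1993).

\bibitem{natterer} F.~Natterer. \emph{The Mathematics of Computerized Tomography} (SIAM, 2001).

\bibitem{stein} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals} (Princeton University Press, 1993).

\end{thebibliography}

\end{document}
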